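# Tight Pass Bounds for Query-Efficient Approximate Matroid Intersection in Dynamic Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quanrud's adaptive sparsification finds a $(1-\epsilon)$-maximum common independent set of two matroids on $n$ elements in $O(\log(n)/\epsilon)$ rounds of sampling. We ask whether the product of the two factors is necessary. We study the question in dynamic streams, where a round of sampling takes one pass. For matroids of rank at most $k$, and algorithms with $s$ bits of memory and polynomially many independence queries, the optimal number of passes is

$$\Theta\left(\frac{\log n}{\epsilon\log(s/k)}\right).$$

This holds for $\epsilon\le 1/30$ when $k$ and $s/k$ exceed a fixed polynomial in $\log(n)/\epsilon$, $k\le n^{1-\Omega(1)}$, and $s/k$ is at most a small power of $n$. The new part is the lower bound. It applies to arbitrary randomized algorithms, even if they only estimate the optimum value. For fixed small $\epsilon$ and $k\operatorname{polylog}(n)$ bits it gives $\Omega(\log n/\log\log n)$ passes, whereas $O(\log\log n)$ passes are known to suffice for bipartite matching.

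**Keywords and phrases** Matroid intersection, adaptive sparsification, dynamic streams, lower bounds

## 1 Introduction

Adaptive sparsification solves a large instance of matroid intersection through a sequence of small random instances. This article asks how long the sequence has to be.

A *matroid* $\mathcal M=(\mathcal N,\mathcal I)$ is a ground set $\mathcal N$ of $n$ elements with a nonempty, downward closed family $\mathcal I$ of *independent* sets, in which any independent set can be extended by an element of any larger one. The *rank* of $S\subseteq\mathcal N$ is the size of its largest independent subset. The *span* of $S$ is its largest superset of the same rank. Our hard instances are *transversal* matroids. These are given by a bipartite graph between $\mathcal N$ and a set of *slots*, and a set is independent if it can be matched into the slots.

**Matroid intersection.** Given matroids $\mathcal M_1$ and $\mathcal M_2$ on $\mathcal N$, we seek a largest set that is independent in both. We write $k$ for a given upper bound on the size of such a set. The matroids are accessed by *independence queries*, which ask whether a set is independent.

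Quanrud [13], building on Assadi's matching algorithm [3], obtained a $(1-\epsilon)$-approximation in $O(\log(n)/\epsilon)$ iterations. An iteration samples $O(k\log(n)/\epsilon)$ elements, solves the primal and dual problems on the sample, and shifts the sampling distribution toward the elements that the dual solution misses. Blikstad and Tu [5] used this framework in the first approximation scheme with nearly linear query complexity for all $k$. In both papers the iteration count is the source of the leading term $n\log(n)/\epsilon$.

The two factors have different origins. The factor $\log n$ is the time for a rare element to gain weight, and $1/\epsilon$ is the length of the relevant augmenting paths. One might hope to pay for them separately, in $O(\log n+1/\epsilon)$ iterations, or to shrink the first factor by a better sampling rule.

**Dynamic streams.** To address all such improvements at once, we work in a model that supports sampling but does not presuppose it. A *dynamic stream* is a sequence of insertions and deletions of elements of $\mathcal N$. The elements present at the end are *live*, and OPT is the largest size of a common independent set of live elements. An algorithm reads the same stream in several *passes* and has $s$ bits of memory. It may query any subset of $\mathcal N$ at any time, whether or not the elements are live.

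For bipartite matching, both hopes are justified when $\epsilon$ is fixed. Assadi, Behnezhad, Konrad, Naidu and Sundaresan [4] obtain a $(1-\epsilon)$-approximation in $O(\log\log n)$ passes, with memory nearly linear in the number of vertices. For general matroids *without* deletions, Huang and Kobayashi [10] remove the dependence on $n$ altogether, using $O(1/\epsilon^2)$ passes and $O(k)$ words.

The lower bounds we know of in the literature are inherited from matching. They are $\Omega(\log\log n)$ passes in dynamic streams [4], and $\Omega(\log(1/\epsilon))$ passes even without deletions [12]. Both concern nearly linear memory, and no bound of this kind can survive once the whole graph fits in memory.

### 1.1 Results

Throughout, logarithms are base 2 and $C$ is a sufficiently large absolute constant.

**Matroid intersection.** Our main result is that the two factors must be multiplied.

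▶ **Theorem 1.** *Let $0<\epsilon\le 1/30$ and $Q\ge n$, and suppose that*

$$k\ge C\epsilon^{-5}\log n\log Q\qquad\text{and}\qquad C\epsilon^{-5}\log^2 n\le\sigma\le(n/k)^{1/10}.$$

*Consider a dynamic streaming algorithm with at most $\sigma k$ bits of memory and at most $Q$ independence queries. Suppose that for every stream and every two transversal matroids of rank at most $k$, it outputs a number in $[(1-\epsilon)\mathrm{OPT},\mathrm{OPT}]$ with probability at least $2/3$. Then it makes*

$$\Omega\left(\frac{\log(n/k)}{\epsilon\log\sigma}\right)$$

*passes.*

The theorem allows $Q$ to be as large as $2^{\Omega(\epsilon^5k/\log n)}$, and it places no restriction on running time. It also applies to algorithms that output a set.

A matching upper bound follows by running adaptive sparsification with larger samples and larger weight updates. This tradeoff is known for matching [1, 3] and goes back to Clarkson [7]. We include the proof, which also covers weights.

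▶ **Theorem 2.** *Let $\epsilon\in(0,1)$ and $8\le\sigma\le n$, and let the elements have positive integer costs bounded by a fixed polynomial in $n$. With high probability, a $(1-\epsilon)$-maximum cost common independent set of live elements can be found in $O(\log(n)/(\epsilon\log\sigma))$ passes, with $O(\sigma k\log^5(n)/\epsilon)$ bits and polynomially many independence queries.*

Apply Theorem 1 with $\sigma=s/k$ and Theorem 2 with $\sigma=\Theta(\sqrt{s/k})$.

▶ **Corollary 3.** *Fix $\delta>0$, and let $n$ be sufficiently large. Suppose that $\epsilon\le1/30$,*

$$(\log(n)/\epsilon)^{10}\le k\le n^{1-\delta},\qquad\text{and}\qquad(\log(n)/\epsilon)^{10}\le s/k\le n^{\delta/10}.$$

*With $s$ bits and polynomially many independence queries, the optimal number of passes for $(1-\epsilon)$-approximate matroid intersection in dynamic streams is $\Theta(\log(n)/(\epsilon\log(s/k)))$.*

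For example, take $\epsilon\ge1/\operatorname{polylog}(n)$ and $k$ as in the corollary. Then no sampling rule that runs in one pass with $k\operatorname{polylog}(n)$ bits and polynomially many queries can improve the iteration count of [13] by more than an $O(\log\log n)$ factor.

**A single matroid.** The logarithmic factor is already needed for crude approximations in one matroid. In contrast, one pass finds a basis in streams without deletions, and one pass finds a spanning forest of a graph in dynamic streams [2].

▶ **Theorem 4.** *Let $\alpha\ge1$, $Q\ge n$, $k\ge C\alpha\log n\log Q$, and $C\alpha\log^2n\le\sigma\le(n/k)^{1/10}$. Consider a dynamic streaming algorithm with at most $\sigma k$ bits and at most $Q$ independence queries. Suppose that for every stream and every transversal matroid of rank at most $k$, it outputs a number in $[\rho/\alpha,\rho]$ with probability at least $2/3$, where $\rho$ is the rank of the live set. Then it makes $\Omega(\log(n/k)/\log\sigma)$ passes.*

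### 1.2 High-level overview of the lower bounds and techniques

**Layers.** We hide the useful live elements, called *keys*, behind about $\log(n/k)/\log\sigma$ layers of low-rank *junk*. Each layer has many more live elements than the next. A sample of live elements exposes the first layer, the next sample can avoid it and expose the second, and so on. Planting a low-rank set that few queries cannot detect is a standard device [9, 14]. The difficulty is to limit an arbitrary streaming algorithm to a constant number of layers per pass.

Two attacks must be stopped. First, an algorithm could discover all the layers greedily as elements arrive. We prevent this by inserting, and later deleting, many elements in general position.

Second, once a layer is exposed, the oracle identifies all its members. If they were all live, the algorithm could subtract them from a linear sketch and decode the next layer without another pass. We therefore make most members of each layer dead, so that an exposed layer still acts as noise. The density of live elements increases from each layer to the next. It is chosen so that the unknown part of an exposed layer has the same distribution as the unknown part of the layers behind it. This symmetry lets us use the following lemma, a combination of standard information inequalities.

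▶ **Lemma 5.** *Let $(X_e)_{e\in\mathcal C}$ be independent bits, each equal to $1$ with probability at most $4/D$. Let $M$ be an $s$-bit random variable, arbitrarily correlated with $X$. Let $W\subseteq\mathcal C$ contain each element with probability $1/D$, independently of $(X,M)$. Let $\mathcal F$ be a family of at most $Q$ sets of size at most $k$, determined by $(M,W)$. Let $m\ge2\log Q$ be a positive integer with $D\ge22k/m$. Then the probability that some set in $\mathcal F$ contains at least $m$ elements $e\in W$ with $X_e=1$ is at most $2(s/D+1)/m$.*

**Stages.** For two matroids we arrange $\Theta(1/\epsilon)$ copies of this construction along a chain of dual solutions. The keys of each copy are needed to overcome one dual solution. We must keep the algorithm from working on the copies in parallel. To this end, the ranks along the chain are chosen so that a query without many keys of one stage cannot detect the later stages. Hiding a random chain in this way follows the parallel lower bound of Chakrabarty, Chen and Khanna [6]. A bound on oracle queries is also used in a recent multi-pass lower bound for submodular maximization [15].

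**Conclusion.** In the range of Corollary 3, adaptive sampling is optimal among all query-efficient dynamic streaming algorithms. The exponential saving in [4] therefore depends on structure that graphs have and general matroids lack. Our proof needs the bound on queries, since with unlimited queries an algorithm could learn the layers before reading the stream. We leave open the pass complexity when the matroids are known in full.

**Organization.** The remainder has four parts.

- Section 2: The layered stream and the proof of Theorem 4, assuming Lemma 5.
- Section 3: The chain of stages and the proof of Theorem 1.
- Section 4: The algorithm of Theorem 2.
- Section 5: The proof of Lemma 5.

## 2 A single matroid

Section 2.1 describes a random stream and proves two lemmas used in both lower bounds. Section 2.2 proves Theorem 4. In both lower bounds we set

$$s=\sigma k,\qquad D=\sigma^2,\qquad h=\left\lfloor\frac{\log(n/k)}{5\log\sigma}\right\rfloor .$$

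Then $2\le h\le\log n$. Since $\sigma^{5h}\le n/k$, we also have

$$nD^{-2h}\ge\sigma^2k. \tag{1}$$

### 2.1 The layered stream

Each element $e$ independently receives three independent *labels*:

- a *layer* $\lambda(e)\in\{1,\dots,h\}$, with $\Pr[\lambda(e)\ge i]=D^{-(i-1)}$;
- a *height* $\tau(e)\in\{0,\dots,h\}$, with $\Pr[\tau(e)\ge i]=D^{-i}$;
- a fair coin.

The live elements are those of height $h$. The stream first inserts all live elements together with all other elements whose coin is heads. It then deletes the inserted elements that are not live. Both parts follow a fixed order of $\mathcal N$. Note that the stream does not depend on the layers.

We divide each pass into two *phases*, one for the insertions and one for the deletions. Computation before or after a pass belongs to the adjacent phase. The *input* of a phase is the set of elements that it inserts or deletes. The algorithm has free access to its random string and to the phase number.

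We will run the algorithm against oracles that change between phases. By truncating its computation, we may assume that it respects its memory bound and makes at most $Q$ queries per phase, whatever its state and whatever answers it receives. We may also assume that it never queries a set of more than $k$ elements, since all such sets are dependent.

The next lemma says that if we reveal one layer per phase, then the algorithm does not get ahead of us. It allows for *auxiliary data*, independent of the labels, which we need in Section 3.

▶ **Lemma 6.** *Let $E\subseteq\mathcal N$ be determined by the auxiliary data, and let*

$$J_a=\{e\in E:\lambda(e)=a,\ \tau(e)\ge a\}.$$

*Fix a phase and an index $1\le i<h$. Suppose that the oracle in all earlier phases is determined by the auxiliary data, the labels of the elements outside $E$, and $J_1,\dots,J_{i-1}$. Suppose that the oracle in this phase is determined by the same data and $J_i$. Let $m\ge2\log Q$ be a positive integer with $D\ge22k/m$.*

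*Then, except with probability $2(s/D+1)/m$, every query in this phase contains fewer than $m$ elements $e\in E$ with $\lambda(e)>i$ and $\tau(e)>i$.*

**Proof.** Let

$$\mathcal C=\{e\in E:\lambda(e)\ge i,\ \tau(e)\ge i\}.$$

Condition on the random string, the auxiliary data, the set $\mathcal C$, the labels of all elements outside $\mathcal C$, and the input of this phase. The sets $J_1,\dots,J_{i-1}$ are disjoint from $\mathcal C$, so the earlier oracles are now fixed. Let $M$ be the memory state at the start of the phase. Under the conditioning, $M$ is a function of the stream.

For $e\in\mathcal C$, let $X_e$ indicate that $\tau(e)>i$. Each conditioning event concerns a single element, so these bits are independent. An element of height exactly $i$ is not live, and so it appears in the input of the phase with probability $1/2$. By Bayes' rule, whether or not $e$ appears in the input,

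$$\Pr[X_e=1]\le\frac{1/D}{(1-1/D)/2}\le\frac4D .$$

Let $W=\{e\in\mathcal C:\lambda(e)>i\}$. Layers are independent of heights and coins. Hence $W$ contains each element of $\mathcal C$ with probability $1/D$, independently of $X$ and of the stream, and therefore independently of $(X,M)$.

Finally, $J_i=\mathcal C\setminus W$. So the oracle in this phase is determined by $W$, and the queries in this phase are determined by $(M,W)$. The elements to be counted are exactly those $e\in W$ with $X_e=1$. Lemma 5 gives the claim. ◀

Our slots are divided into numbered *blocks*. Inside the blocks we mark disjoint sets of $m$ slots, called *pockets*. A junk element will be adjacent only to one pocket. The following lemma shows that a few such elements cannot be detected.

▶ **Lemma 7.** *Suppose that a set $X$ is matched to slots so that each $e\in X$ lies in a block numbered at least $u(e)$. Assign to some of the elements $e\in X$ a pocket inside block $u(e)$, with at most $m$ elements assigned to each pocket. Then $X$ has such a matching in which every assigned element lies in its pocket.*

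**Proof.** Suppose that an assigned element $e$ lies outside its pocket. Some slot of that pocket does not hold an element assigned to the pocket. Move $e$ there. If the slot held an element $f$, then $u(f)\le u(e)$, and we move $f$ to the old slot of $e$. The number of assigned elements in their own pockets has increased, so the process terminates. ◀

### 2.2 Proof of Theorem 4

Take one block of $k$ slots, containing $h$ pockets of size $m=\lfloor k/(2\alpha h)\rfloor$. An element $e$ is

- a *decoy* if $\tau(e)<\lambda(e)$;
- a *key* if $\tau(e)=\lambda(e)=h$;
- *junk* otherwise.

No decoy is live. We define two instances with the same stream. In the YES instance, decoys and keys are adjacent to all slots, and a junk element $e$ is adjacent only to pocket $\lambda(e)$. The NO instance is the same, except that the keys are adjacent only to pocket $h$.

By (1) the expected number of keys is at least $2k$. By a Chernoff bound, the live set in the YES instance has rank $k$ with probability at least $1-e^{-k/4}$. In the NO instance it has rank at most $hm\le k/(2\alpha)$.

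Suppose that the algorithm has at most $h-1$ phases. Consider the *relaxed run*, in which the oracle in phase $i$ restricts the junk of layers $1,\dots,i$ to its pockets and makes every other element adjacent to all slots.

We have $m\ge k/(4\alpha h)\ge(C/4)\log Q\ge Ch/4$, and $D\ge22k/m$. Thus Lemma 6 applies to each phase with $E=\mathcal N$. The total failure probability is at most

$$\frac{2h(s/D+1)}{m}\le\frac{8\alpha h^2}{\sigma}+\frac8C\le\frac{16}C .$$

Suppose that no failure occurs. A query that is independent for the relaxed oracle has at most $m$ elements belonging to each pocket. By Lemma 7 it is independent in both instances. A query that is dependent for the relaxed oracle is dependent in both instances, since the relaxation only adds edges. By induction on the queries, the runs on both instances coincide with the relaxed run.

So with probability at least $0.9$, the algorithm gives the same output on two instances that have no common correct output. Its two error probabilities then sum to more than $2/3$, a contradiction. Hence it has at least $h$ phases. This completes the proof of Theorem 4.

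## 3 Matroid intersection

We now prove Theorem 1. There are two points to address.

- Section 3.1: We construct two instances whose optima differ by more than a $(1-\epsilon)$ factor.
- Section 3.2: We show that they cannot be distinguished in few passes.

We keep $s$, $D$, $h$ and the layered stream from Section 2, and set

$$p=\left\lfloor\frac1{30\epsilon}\right\rfloor,\qquad m=\left\lfloor\frac{k}{28p^4h}\right\rfloor,\qquad\mu=phm .$$

The hypotheses of Theorem 1 give $m\ge k/(56p^4h)$, and hence

$$m\ge Cp\log Q\ge Cph,\qquad D\ge\frac{22k}{m},\qquad\frac{phs}{Dm}\le\frac{56p^5h^2}{\sigma}\le\frac1C. \tag{2}$$

### 3.1 The two instances

**Slots.** Each matroid has $r=2p(12p^2+2p)\mu$ slots, divided into blocks $1,\dots,p+1$. Note that $r\le28p^3\mu\le k$.

Let $A_j$ and $B_j$ be the number of slots in the blocks after block $j$, in $\mathcal M_1$ and $\mathcal M_2$ respectively. Thus $A_0=B_0=r$ and $A_{p+1}=B_{p+1}=0$. For $1\le j\le p$ we set

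$$t_j=2p-j,\qquad A_j=t_j(12p^2-t_j)\mu,\qquad B_j=t_j(12p^2+t_j)\mu .$$

Let $g_j=B_j-A_j$. Then $g_0=g_{p+1}=0$, and $2p^2\mu\le g_j\le8p^2\mu$ for $1\le j\le p$. Every block of $\mathcal M_1$ has at least $(12p^2-4p)\mu\ge8p^2\mu$ slots.

For $1\le\ell<j\le p$ we have $t_j(t_\ell-t_j)\ge p$, and therefore

$$\frac{t_j}{t_\ell}A_\ell\le A_j-p\mu\qquad\text{and}\qquad\frac{t_j}{t_\ell}B_\ell\ge B_j+p\mu. \tag{3}$$

In each block $j\le p$ of $\mathcal M_1$ we mark $h$ pockets of size $m$, named $(j,1),\dots,(j,h)$.

**Elements.** The auxiliary data of an element $e$ are a *position* $u(e)$ and a *flag*, independent of each other and across elements. The position equals each of $1,\dots,p$ with probability $1/(2p)$, and equals $p+1$ with probability $1/2$. The flag is set with probability $1/D$. Note that

$$\Pr[u(e)>j\mid u(e)>\ell]=t_j/t_\ell\qquad\text{for }1\le\ell<j\le p. \tag{4}$$

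An element is *plain* if it is unflagged or has position $p+1$. The other elements are decoys, junk or keys according to their labels, as in Section 2.2. In the YES instance, an element of position $u$ and layer $\lambda$ has the following neighbors.

| Kind | Neighbors in $\mathcal M_1$ | Neighbors in $\mathcal M_2$ |
|---|---|---|
| plain | blocks $\ge u$ | blocks $\le u$ |
| decoy | blocks $\ge u$ | all blocks |
| junk | pocket $(u,\lambda)$ | all blocks |
| key | blocks $\ge u$ | blocks $\le u+1$ |

The NO instance differs in one respect. In $\mathcal M_1$, the keys of position $p$ are adjacent only to pocket $(p,h)$.

▶ **Lemma 8.** *The YES instance has $\mathrm{OPT}=r$ with probability at least $1-(2p+1)e^{-k/4}$. The NO instance always has $\mathrm{OPT}<(1-\epsilon)r$.*

**Proof.** By (1), the expected number of keys of each position $j\le p$ is $nD^{-2h}/(2p)\ge2k$. The expected number of live plain elements of each position is larger. By a Chernoff bound, with the stated probability each of these $2p+1$ classes has at least $k$ elements.

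In that event, for each $1\le j\le p+1$ choose $g_j$ keys and $A_{j-1}-A_j-g_j\ge0$ live plain elements of position $j$. In $\mathcal M_1$ these elements exactly fill block $j$. In $\mathcal M_2$, send the plain elements of position $j$ to block $j$ and the keys of position $j$ to block $j+1$. Then block $j$ receives

$$A_{j-1}-A_j-g_j+g_{j-1}=B_{j-1}-B_j$$

elements, which is its size. So $\mathrm{OPT}=r$.

In the NO instance, every live element is of one of three types.

- It is adjacent in $\mathcal M_2$ only to blocks $1,\dots,p$.
- It is adjacent in $\mathcal M_1$ only to block $p+1$.
- It is adjacent in $\mathcal M_1$ only to a pocket.

The pockets contain $phm=\mu$ slots in total. Therefore

$$\mathrm{OPT}\le(r-B_p)+A_p+\mu=r-2p^2\mu+\mu\le\left(1-\frac1{28p}\right)r<(1-\epsilon)r .\qquad◀$$

### 3.2 Hiding the later stages

Suppose that the algorithm has at most $p(h-1)$ phases. Name the phases, in lexicographic order, by pairs $(\ell,i)$ with $1\le\ell\le p$ and $1\le i\le h-1$. We call $\ell$ the *stage*.

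In phase $(\ell,i)$, a junk element is *open* if its position is less than $\ell$, or if its position is $\ell$ and its layer is at most $i$. The *relaxed oracle* of this phase uses the following graphs.

- In $\mathcal M_1$, open junk keeps its true neighbors. Every other element $e$ is adjacent to all blocks numbered at least $\min\{u(e),\ell+1\}$.
- In $\mathcal M_2$, plain elements of position at most $\ell$ and keys of position less than $\ell$ keep their true neighbors. Every other element is adjacent to all blocks.

These graphs contain the true graphs of both instances. About an element of position greater than $\ell$, they depend only on the fact that its position is greater than $\ell$. About an element of position $\ell$, they depend only on its flag and, if it is open junk, its layer.

Run the algorithm against the relaxed oracles. For each query that is declared independent, fix a matching in the relaxed graph by a deterministic rule. Let $G$ be the set of elements of the query that have position greater than $\ell$ and are matched into blocks after $\ell$.

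We call the run *good* if every query, in every phase $(\ell,i)$, satisfies the following.

**(a)** It has at most $m$ elements $e$ with $u(e)=\ell$, $\lambda(e)>i$ and $\tau(e)>i$.

**(b)** It has at most $m$ flagged elements of position greater than $\ell$.

**(c)** If it is declared independent, then for every $\ell<j\le p$,

$$\Big|\,|\{e\in G:u(e)>j\}|-\frac{t_j}{t_\ell}|G|\,\Big|\le\frac{p\mu}2 .$$

▶ **Lemma 9.** *The relaxed run is good with probability at least $0.95$.*

**Proof.** Fix a phase $(\ell,i)$.

For (a), apply Lemma 6 with $E=\{e:u(e)=\ell\}$. The oracles of earlier stages do not depend on the labels in $E$. The oracle of phase $(\ell,i')$ depends on those labels only through $J_1,\dots,J_{i'}$. So the hypotheses of the lemma hold. By (2), the failure probability summed over all phases is at most $2ph(s/D+1)/m\le4/C$.

For (b) and (c), condition on the random string, all labels, the set $U=\{e:u(e)>\ell\}$, and the auxiliary data outside $U$. This fixes the stream and all oracles up to and including the present phase. It therefore fixes the queries of this phase and their sets $G$. The positions and flags in $U$ remain independent, and the positions are distributed as in (4).

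A query has at most $k$ elements, so it violates (b) with probability at most

$$\binom km D^{-m}\le\left(\frac{ek}{mD}\right)^m\le2^{-m}.$$

Since $|G|\le r\le28p^3\mu$, Hoeffding's inequality shows that a query violates (c) for a given $j$ with probability at most

$$2\exp\left(-\frac{2(p\mu/2)^2}{28p^3\mu}\right)=2e^{-hm/56}.$$

There are at most $phQ$ queries, we have $p,h\le Q$, and $m\ge C\log Q$. A union bound completes the proof. ◀

▶ **Lemma 10.** *In a good run, every answer of the relaxed oracle is correct for both instances.*

**Proof.** The relaxed graphs contain the true graphs, so every answer "dependent" is correct. Let $X$ be a query that is declared independent in phase $(\ell,i)$. We rearrange its matching so that it uses only true edges.

*Queries to $\mathcal M_1$.* Here $G$ consists of all elements of $X$ with position greater than $\ell$, and $|G|\le A_\ell$. By (c) and (3), for every $\ell<j\le p$,

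$$|\{e\in G:u(e)>j\}|\le\frac{t_j}{t_\ell}A_\ell+\frac{p\mu}2\le A_j .$$

These are Hall's conditions for matching each $e\in G$ into a block numbered at least $u(e)$. The other elements of $X$ that were matched after block $\ell$ have position at most $\ell$, and we put them in the remaining slots after block $\ell$. Now every $e\in X$ lies in a block numbered at least $u(e)$.

Fix either instance. It remains to place the elements of $X$ that are restricted to pockets. Each pocket has at most $m$ such elements, for one of three reasons.

- For a pocket of open junk, they were matched into the pocket by the relaxed matching.
- For any other pocket in block $\ell$, they have layer and height greater than $i$, so (a) applies.
- For a pocket in a later block, they are flagged, so (b) applies.

By Lemma 7, $X$ is independent.

*Queries to $\mathcal M_2$.* The two instances have the same matroid $\mathcal M_2$. An element that gains edges in the relaxation is truly adjacent to all of blocks $1,\dots,\ell+1$. So the matching uses only true edges in blocks $1,\dots,\ell$.

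Let $H$ be the set of elements matched after block $\ell$. Then $G\subseteq H$ and $|H|\le B_\ell$. Fix $\ell<j\le p$. An element of $H$ with no true neighbor after block $j$ is either an element of $G$ with position at most $j$, or a key of position $\ell$. By (a), (c) and (3), and since $m\le p\mu/2$, the number of such elements is at most

$$\left(1-\frac{t_j}{t_\ell}\right)B_\ell+\frac{p\mu}2+m\le B_\ell-B_j .$$

The right side is the number of slots in blocks $\ell+1,\dots,j$. Since the true neighborhoods are nested, these are Hall's conditions for matching $H$ into the blocks after $\ell$ by true edges. So $X$ is independent. ◀

We now finish the proof. By Lemma 10 and induction on the queries, a good relaxed run coincides with the runs on both instances. By Lemmas 8 and 9, with probability at least $0.9$ the algorithm gives the same output on both, while their optima are $r$ and less than $(1-\epsilon)r$. No output is correct for both, so its two error probabilities sum to more than $2/3$. This is a contradiction.

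Hence the algorithm has more than $p(h-1)$ phases, and it makes

$$\frac{p(h-1)}2=\Omega\left(\frac{\log(n/k)}{\epsilon\log\sigma}\right)$$

passes. This completes the proof of Theorem 1.

## 4 The matching upper bound

This section proves Theorem 2. The algorithm is that of [13] with a different choice of parameters. Let $c(e)$ be the cost of $e$, and let $c_{\max}$ be the given bound on the costs. Here OPT denotes the maximum cost of a common independent set of live elements. If $\sigma k/\epsilon\ge n$, we store the live set in one pass, so assume otherwise.

We use the following two results.

▶ **Fact 11** (Frank [8]). *For any $K\subseteq\mathcal N$, one can compute with polynomially many independence queries a maximum cost common independent set $I\subseteq K$ and integer vectors $c_1,c_2$ with $c_1+c_2=c$ on $K$, such that $I$ is a $c_i$-maximum independent subset of $K$ in $\mathcal M_i$ for $i=1,2$.*

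▶ **Fact 12** (Jowhari, Sağlam and Tardos [11]). *One pass and $O(\log^3n)$ bits suffice to sample a live element of a dynamic stream uniformly, up to an arbitrarily small inverse polynomial error.*

On $I$ we have $0\le c_i\le c_{\max}$. Call $I$, together with the values of $c_1$ and $c_2$ on $I$, a *certificate*. There are $n^{O(k)}$ possible certificates. For $e\in\mathcal N$, let $y_i(e)$ be the number of integers $t\in[1,c_{\max}]$ such that $\{f\in I:c_i(f)\ge t\}$ spans $e$ in $\mathcal M_i$. The certificate *covers* $e$ if $y_1(e)+y_2(e)\ge c(e)$. This is a compact dual solution in the sense of [13].

Since $I$ is $c_i$-maximum, we have $y_i(e)\ge\min\{c_i(e),c_{\max}\}$ for $e\in K$. So all of $K$ is covered. If $J$ is independent in $\mathcal M_i$, then

$$y_i(J)\le\sum_{t\ge1}|\{f\in I:c_i(f)\ge t\}|=c_i(I).$$

Hence the covered elements of any common independent set have total cost at most $c(I)$.

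> 1. Let $w(e)=1$ for all $e$.
> 2. Repeat $L=\lceil2\ln(n)/(\epsilon\ln\sigma)\rceil$ times:
>    - A. Let $K$ consist of $\Theta(\sigma k\log(n)/\epsilon)$ independent samples from the live set, drawn in proportion to $w$.
>    - B. Compute and store a certificate for $K$.
>    - C. Multiply $w(e)$ by $\sigma$ for every element $e$ that the certificate does not cover.
> 3. Return the stored set $I$ of largest cost.

**Figure 1** Adaptive sparsification with step size $\sigma$.

**Correctness.** Fix a certificate that leaves more than an $\epsilon/\sigma$ fraction of the live weight uncovered. It covers the whole sample with probability at most $n^{-C'k}$, where the constant $C'$ can be made arbitrarily large. By a union bound over certificates, with high probability every iteration leaves at most an $\epsilon/\sigma$ fraction uncovered. The total live weight then never exceeds $n(1+\epsilon)^L\le ne^{\epsilon L}$.

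Let $I^*$ be an optimal solution, and suppose that every stored set has cost less than $(1-\epsilon)\mathrm{OPT}$. In every iteration, the uncovered elements of $I^*$ have cost more than $\epsilon\,\mathrm{OPT}$. So some element of $I^*$ is uncovered in more than $\epsilon L$ iterations, and its final weight exceeds $\sigma^{\epsilon L}$. But $\ln\sigma-1\ge(\ln\sigma)/2$, so $\sigma^{\epsilon L}\ge ne^{\epsilon L}$. This is a contradiction.

**Implementation.** The weights are not stored. When an element is inserted or deleted, we recompute its weight from the stored certificates by independence queries. Live weights are powers of $\sigma$ bounded by $ne^{\epsilon L}=O(n^2)$, so only $O(\log n)$ weight classes matter.

For each class we keep a counter and $O(\sigma k\log(n)/\epsilon)$ copies of the sampler in Fact 12. After the pass, we draw each sample by choosing a class in proportion to its total weight and using a fresh sampler of that class. Thus an iteration takes one pass and $O(\sigma k\log^5(n)/\epsilon)$ bits. This also suffices to store the certificates and to solve the problem on $K$. This completes the proof of Theorem 2.

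## 5 Proof of Lemma 5

We first bound the information that $M$ carries about the bits indexed by $W$. The argument is the usual proof of Shearer's inequality. Order $\mathcal C$, and write $X_{<e}$ for the bits before $e$. For a fixed set $S\subseteq\mathcal C$, the chain rule and the independence of the bits give

$$I(X_S;M)=\sum_{e\in S}\Big(H(X_e)-H\big(X_e\mid M,(X_f)_{f\in S,\,f<e}\big)\Big)\le\sum_{e\in S}I(X_e;M\mid X_{<e}).$$

The set $W$ is independent of $(X,M)$ and contains each element with probability $1/D$. Averaging over $S=W$ gives

$$I(X_W;M\mid W)\le\frac1D\sum_{e\in\mathcal C}I(X_e;M\mid X_{<e})=\frac{I(X;M)}D\le\frac sD. \tag{5}$$

The left side of (5) is the relative entropy between two laws of $(W,M,X_W)$. The first is the true law. In the second, $X_W$ is redrawn independently of $M$ given $W$. Let $a$ and $b$ be the probabilities of the event in the lemma under these two laws.

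Under the second law, the bits $X_W$ are independent of $\mathcal F$ given $W$. By a union bound,

$$b\le Q\binom km\left(\frac4D\right)^m\le Q\left(\frac{4ek}{mD}\right)^m\le Q\,2^{-m}\le2^{-m/2}.$$

Applying the data processing inequality to the indicator of the event, we obtain

$$\frac sD\ge a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\ge a\log\frac1b-1\ge\frac{am}2-1 .$$

Thus $a\le2(s/D+1)/m$, which proves the lemma.
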